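# Locally Optimal Policies for Finite POMDPs in Polynomial Time at the $\epsilon^{-2}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill-climbing algorithms for partially observable Markov decision processes (POMDPs), such as Perkins's MCESP, collect new episodes at every step of the climb. This leads to a bound of order $\epsilon^{-3}$ episodes for reaching an $\epsilon$-locally optimal policy. We show that the steps need not be paid for separately. In every POMDP with $S$ hidden states, finite observation set $O$, at most $A$ actions, horizon $H$ and returns in $[0,1]$, an $\epsilon$-locally optimal reactive policy can be learned in polynomial time from $\tilde O(AH^3S^2(HS+|O|)/\epsilon^2)$ episodes. No observability condition or simulator is needed, and the exponent of $\epsilon$ is optimal. The same method finds $\epsilon$-stationary points of smoothly parameterized reactive policies with bounded scores at rate $\epsilon^{-2}$, with polynomial dependence on $S$, $A$, $H$ and the number of parameters.

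The algorithm changes policy in the middle of an episode. If pseudorandom functions of logarithmic depth exist, a polynomial-time learner that keeps one reactive policy per episode cannot beat the exponent 3 for local optimality while remaining polynomial in the size of the POMDP. With unlimited computation, such a learner can reach the exponent 2.

## Introduction

Learning a globally optimal policy for a POMDP can take exponentially many episodes, even when there are few hidden states and only reactive policies are considered (Krishnamurthy, Agarwal, & Langford 2016). One response is to assume that observations reveal enough about the hidden state (Liu *et al.* 2022; Golowich, Moitra, & Rohatgi 2022). Another is to drop such assumptions and ask for local optimality. Policy-gradient methods take the second route, and Perkins (2002) showed that action-value methods can take it too.

Perkins wanted an algorithm that was both sound and economical with experience. His finite-sample guarantee comes from PALO (Greiner 1996), which discards its estimates whenever the policy changes. If its constants are set so that each move gains $\Omega(\epsilon)$, it makes $O(1/\epsilon)$ moves and uses $\tilde O(|O|A/\epsilon^3)$ episodes. In his experiments, a variant that retained its estimates did better. He suggested that retention helps when changing one action barely affects the other action values. Whether experience can provably be reused without such a condition is the question studied here.

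The exponent 3 has persisted. It appears in coordinate ascent for potential games (Song, Mei, & Bai 2022) and in variance-reduced policy gradient (Xu, Gao, & Gu 2020), where it is optimal in a black-box feedback model (Paczolay *et al.* 2026). The general $\epsilon^{-2}$ bounds that we know of either contain an exponential factor such as $A^H$ (Kearns, Mansour, & Ng 2000) or require control of a simulator's random numbers (Ng & Jordan 2000).

We obtain the exponent 2 in polynomial time for all POMDPs with finitely many hidden states and bounded horizon. The central result, Theorem 2, applies to an arbitrary policy-search procedure. It answers the procedure's value queries with average error $\epsilon$, using a number of episodes that does not depend on how many queries are made. We also determine what prevents algorithms like MCESP from doing the same. The table gives the best exponent of $1/\epsilon$ for local optimality, among bounds polynomial in the size of the POMDP.

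| Behavior within an episode | Computation | Exponent |
|---|---|---|
| May change policy | Polynomial | 2 (Theorem 3) |
| One reactive policy | Unlimited | 2 (Theorem 5) |
| One reactive policy | Polynomial | 3, under a cryptographic assumption (Theorem 6) |

Several ingredients are borrowed. Tables indexed by prefixes and suffixes, enlarged on counterexamples, come from automata learning (Angluin 1987; Beimel *et al.* 2000). Liu and Moitra (2025) and Golowich, Liu, and Shetty (2025) developed noise-tolerant methods of this kind for low-rank language models, using conditional or logit queries. The latter work is closest to ours in technique: it fits coefficients for all positions jointly and uses an elliptical potential. Following one policy, exploring for a step and then following another is also a familiar device (Bagnell *et al.* 2003; Chang *et al.* 2015). We apply these ideas to the map from policies to values. That map has low rank and can be sampled with ordinary episodes, so the law of the observations never has to be learned.

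## Problem Formulation

An episode has $H$ steps. At step $h$ the hidden state $s_h$, one of $S$ possibilities, emits an observation $o_h$. The agent chooses $a_h\in A(o_h)$, where $|A(o_h)|\le A$. A reward and the next state are then drawn from a law depending on $(s_h,o_h,a_h)$. All these laws may depend on $h$.

Rewards are nonnegative, and the total reward from any state to the end of the episode is at most 1. We write $R$ for the return. Discounting, early termination and other bounded rewards fit this model after rescaling and adding an absorbing state. The learner knows $H$ and the bound $S$, and it sees only observations and rewards. The observation set may be infinite unless we say otherwise.

A *rule* $\sigma$ assigns action probabilities $\sigma(a\mid o)$ to each observation. We fix a finite set $\Sigma$ of rules, which may be exponentially large. A *policy* is a sequence $\pi=(\pi_1,\dots,\pi_H)\in\Sigma^H$, and $V^\pi$ is its expected return. A policy is *reactive* if it uses the same rule at every step.

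Following Perkins, two deterministic reactive policies are *neighbors* if they differ at one observation. Such a policy $\pi$ is *$\epsilon$-locally optimal* if $V^{\pi'}\le V^\pi+\epsilon$ for every neighbor $\pi'$. An observation may occur many times in an episode.

Throughout, $\epsilon,\delta\in(0,1)$. Running time counts arithmetic operations and evaluations of rules. The notation $\tilde O$ hides polylogarithmic factors in $1/\epsilon$, $1/\delta$ and the size parameters, except that $\ln|\Sigma|$ is shown explicitly. Norms are Euclidean for vectors and spectral for matrices. The norm of a sequence of vectors is the norm of their concatenation.

## Defining Spliced Values

Let $d=S+1$. For $0\le h\le H$, associate two vectors in $\mathbb R^d$ with a policy $\pi$.

- The vector $b_h(\pi)$ lists the distribution of $s_{h+1}$, followed by the expected reward of the first $h$ steps.
- The vector $v_h(\pi)$ lists the expected reward after step $h$ from each possible $s_{h+1}$, followed by a 1.

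Both have norm at most $\sqrt d$. Neither $b_0$ nor $v_H$ depends on $\pi$. If rule $\sigma$ at step $h$ induces the transition matrix $P$ and mean reward vector $r$, put

$$M_h(\sigma)=\begin{pmatrix}P^\top&0\\ r^\top&1\end{pmatrix}.$$

Suppressing the argument $\pi$, we have

$$b_h=M_h(\pi_h)b_{h-1},\qquad v_{h-1}=M_h(\pi_h)^\top v_h,\qquad V^\pi=v_h^\top b_h. \tag{1}$$

The learner keeps a list of policies $\pi^1,\dots,\pi^k$, called *anchors*. Let $B_h$ and $W_h$ be the $d\times k$ matrices with columns $b_h(\pi^i)$ and $v_h(\pi^i)$. The *spliced values* are the $k\times k$ matrices

$$Q_h(\sigma)=W_h^\top M_h(\sigma)B_{h-1},\qquad Z_h=W_h^\top B_h\qquad(1\le h\le H).$$

The entry $Q_h(\sigma)_{ji}$ is the value of following $\pi^i$ before step $h$, using $\sigma$ at step $h$, and following $\pi^j$ afterward. In particular, $(Z_h)_{ji}=Q_h(\pi^i_h)_{ji}$.

These entries can be estimated without seeing the hidden state. *Batch* $(h,i,j)$ consists of $m$ episodes that follow $\pi^i$ before step $h$, act uniformly at random at step $h$, and then follow $\pi^j$. Let $\hat Q_h(\sigma)_{ji}$ be the batch average of

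$$|A(o_h)|\,\sigma(a_h\mid o_h)\,R, \tag{2}$$

and let $(\hat Z_h)_{ji}=\hat Q_h(\pi_h^i)_{ji}$. One batch serves every $\sigma$.

We predict the value of any policy $\pi$ from these tables. Let $e=(1/k,\dots,1/k)^\top$ and $c_0=e$. Choose $c_1,\dots,c_H\in\mathbb R^k$ to minimize

$$J(c)=\sum_{h=1}^H\big\|\hat Z_hc_h-\hat Q_h(\pi_h)c_{h-1}\big\|^2+\eta^2\sum_{h=1}^H\|c_h\|^2, \tag{3}$$

where $\eta\in(0,1)$ is a precision parameter. The prediction $F(\pi)$ is $e^\top\hat Z_Hc_H$, clipped to $[0,1]$. Computing it takes one linear solve in $Hk$ unknowns and no new episodes. The vector $c_h$ is meant to express $b_h(\pi)$ as a signed combination of the anchors' vectors. Fitting all steps together keeps errors from compounding.

To describe when the prediction is good, let $K$ be the least positive integer with

$$2^{K-1}>(1+dK^2/\eta^2)^{2Hd}. \tag{4}$$

Thus $K=O(Hd\log(Hd/\eta))$. Put

$$\lambda=\frac{\eta^2}{dK},\qquad \Gamma_h=\lambda I+B_hB_h^\top,\qquad \Gamma_h'=\lambda I+W_hW_h^\top.$$

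The anchors *cover* $\pi$ if

$$\sum_{h=1}^H\Big(b_h(\pi)^\top\Gamma_h^{-1}b_h(\pi)+v_h(\pi)^\top(\Gamma'_h)^{-1}v_h(\pi)\Big)\le1. \tag{5}$$

This condition is used only in the analysis.

**Theorem 1** *Suppose that $k\le K$, and that $\|\hat Q_h(\sigma)-Q_h(\sigma)\|\le\eta$ and $\|\hat Z_h-Z_h\|\le\eta$ for all $h$ and all $\sigma\in\Sigma$. Then $|F(\pi)-V^\pi|\le40\eta$ for every covered policy $\pi$.*

**Proof:** We omit the arguments $\pi$ and $\pi_h$. Every column of $B_h$, $M_hB_{h-1}$, $W_h$ or $M_h^\top W_h$ is a $b$-vector or $v$-vector of some policy. Each of these matrices therefore has norm at most $\sqrt{dK}=\eta/\sqrt\lambda$.

For $h\ge1$, set $x_h=B_h^\top\Gamma_h^{-1}b_h$ and $p_h=\lambda\Gamma_h^{-1}b_h$. Then

$$b_h=B_hx_h+p_h,\qquad \|x_h\|^2+\|p_h\|^2/\lambda=b_h^\top\Gamma_h^{-1}b_h.$$

By (5), the sequences $(x_h)_{h\ge1}$ and $(p_h)_{h\ge1}$ have norms at most $1$ and $\sqrt\lambda$. The decomposition of $b_h$ also holds at $h=0$, with $x_0=e$ and $p_0=0$.

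In the same way, write $v_h=W_hy_h+q_h$. At $h=H$ use instead $y_H=e$ and $q_H=0$. The sequences $(y_h)$ and $(q_h)$ then have norms at most $\sqrt2$ and $\sqrt\lambda$.

We first bound the minimum of $J$. By (1),

$$\hat Z_hx_h-\hat Q_hx_{h-1}=(\hat Z_h-Z_h)x_h-(\hat Q_h-Q_h)x_{h-1}-W_h^\top p_h+W_h^\top M_hp_{h-1}.$$

As sequences over $h=1,\dots,H$, the four terms have norms at most $\eta$, $\sqrt2\eta$, $\eta$ and $\eta$. Hence

$$J(c)\le J(x)\le\big((3+\sqrt2)^2+1\big)\eta^2<21\eta^2.$$

So $(c_0,\dots,c_H)$ has norm at most 5, and the sequence of residuals $\hat Z_hc_h-\hat Q_hc_{h-1}$ has norm at most $5\eta$.

Now put $\xi_h=B_hc_h-M_hB_{h-1}c_{h-1}$. The sequence $(\xi_h)$ has norm at most $10\eta/\sqrt\lambda$. The sequence $W_h^\top\xi_h=Z_hc_h-Q_hc_{h-1}$ has norm at most $15\eta$, since it differs from the residuals by two error terms of norm at most $5\eta$ each. By (1), the following sum telescopes:

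$$\sum_{h=1}^Hv_h^\top\xi_h=v_H^\top B_Hc_H-v_0^\top B_0e=e^\top Z_Hc_H-V^\pi.$$

Substituting $v_h=W_hy_h+q_h$ and applying Cauchy–Schwarz bounds its absolute value by $15\sqrt2\eta+10\eta$. Replacing $Z_H$ by $\hat Z_H$ adds at most $5\eta$. The total is below $40\eta$, and clipping cannot increase the error. □

The next lemma is the standard elliptical potential argument (see, e.g., Dani, Hayes, & Kakade 2008).

**Lemma 1** *If no anchor after the first is covered by its predecessors, there are fewer than $K$ anchors.*

**Proof:** Adding an anchor multiplies $\prod_{h=1}^H\det\Gamma_h\det\Gamma'_h$ by $\prod(1+t)$, where $t$ ranges over the $2H$ terms of (5). For an uncovered anchor this factor exceeds 2. Each determinant is at least $\lambda^d$. With $K$ anchors it is at most $(\lambda+K)^d$, because the trace is at most $d(\lambda+K)$. Reaching $K$ anchors would give $2^{K-1}\le(1+K/\lambda)^{2Hd}$, contrary to (4). □

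## The SPLICE Algorithm

A *search procedure* is any algorithm that queries a function $F:\Sigma^H\to[0,1]$ and halts for every such $F$. It returns a result together with at most $N$ nonempty finite lists of policies, in which repetition is allowed. A run is *$\epsilon$-accurate* if the average of $|F(\pi)-V^\pi|$ over each list is at most $\epsilon$.

One list might contain every query made, and a singleton list asks for one particular answer to be accurate. Accuracy on every query would be too much to ask. A POMDP can reward a single unknown action sequence, and ruling out many sequences then takes proportionally many episodes.

Figure 1 shows the algorithm. Its parameters are $\eta=\epsilon/320$, the integer $K$ of (4), and

$$m=\Big\lceil\frac{10A}{\eta^2}\ln\frac{4\cdot81^K H(|\Sigma|+1)}{\delta}\Big\rceil,\qquad \ell=\lceil\log_2(2/\epsilon)\rceil.$$

In addition, $\iota$ is the least positive integer with $7KN\ell\iota\exp(-\iota)\le\epsilon\delta/2$, so that $\iota=O(\log(KN/(\epsilon\delta)))$. The check in step 3 uses Levin's (1987) device of trading the number of tests against their precision.

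> **SPLICE**
>
> Choose any first anchor $\pi^1$. For $k=1,\dots,K-1$:
>
> 1. Collect batch $(h,i,j)$ for every $h$ and every $i,j$ with $\max(i,j)=k$. Keep all earlier batches.
> 2. Run the search procedure from the beginning, on the predictions $F$ defined by (3).
> 3. For each returned list and each $t\in\{2^{-1},\dots,2^{-\ell}\}$, draw $\lceil2\ell\iota t/\epsilon\rceil$ policies independently and uniformly from the list. Run each for $\lceil8\iota/t^2\rceil$ episodes. Flag it if its average return differs from its prediction by more than $3t/4$.
> 4. If nothing is flagged, return the result of this run. Otherwise let $\pi^{k+1}$ be a flagged policy.
>
> If the loop ends, report failure.

Figure 1: The SPLICE algorithm.

**Theorem 2** *For every POMDP as above and every search procedure, with probability at least $1-\delta$, SPLICE returns the result of an $\epsilon$-accurate run. It uses*

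$$\tilde O\!\left(\frac{AH^3S^2(HS+\ln|\Sigma|)+NHS}{\epsilon^2}\right)$$

*episodes, however many queries the procedure makes. It runs the procedure $\tilde O(HS)$ times, and answers each query in time polynomial in $S$, $A$, $H$, $\ln|\Sigma|$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** *The tables are accurate.* Fix $h$ and $\sigma$. Let $E$ be the $K\times K$ matrix of final errors $\hat Q_h(\sigma)-Q_h(\sigma)$, with zeros for batches never collected. The error matrix of every round is a submatrix of $E$.

Each sample (2) lies in $[0,A]$. Its conditional mean, given the past, is the corresponding spliced value, which is at most 1. Its conditional variance is therefore at most $A$. For fixed unit vectors $u,u'$, it follows that $u^\top Eu'$ is a sum of martingale differences bounded by $A/m$, with total conditional variance at most $\sum_{i,j}u_j^2(u'_i)^2A/m=A/m$.

Freedman's (1975) inequality says that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$. Thus

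$$\Pr\big(|u^\top Eu'|>\eta/2\big)\le2\exp\big(-m\eta^2/(10A)\big).$$

The same argument applies to $\hat Z_h$, because $\pi^i_h$ is chosen before batch $(h,i,j)$ is collected.

The unit sphere of $\mathbb R^K$ has a $1/4$-net with at most $9^K$ points, and $\|E\|$ is at most twice the maximum of $|u^\top Eu'|$ over pairs from the net (Vershynin 2018, Chapter 4). A union bound over these pairs and the $H(|\Sigma|+1)$ matrices shows that, with probability at least $1-\delta/2$, the hypothesis of Theorem 1 holds in every round.

*The checks are reliable.* Fix a round and a list. Let $X\in[0,1]$ be the absolute prediction error of a random member. With $t$ ranging over $2^{-1},\dots,2^{-\ell}$,

$$X\le2^{-\ell}+\sum_t t\,\mathbf 1\{X>t\}.$$

If $\mathbb E X>\epsilon$, some $t$ therefore has $\Pr(X>t)>\epsilon/(2\ell t)$. At that scale, step 3 draws a policy with $X>t$ except with probability $\exp(-\iota)$.

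By Hoeffding's inequality, each average return at scale $t$ is within $t/4$ of the true value except with probability $2\exp(-\iota)$. At most $3\ell\iota/\epsilon$ policies are drawn per list. By the choice of $\iota$, all these exceptions, over all rounds and lists, have total probability at most $\delta/2$.

In their absence, every run that is not $\epsilon$-accurate produces a flag. Moreover, a policy flagged at scale $t$ has error greater than $t/2>\epsilon/8=40\eta$.

*The algorithm stops.* By Theorem 1, no flagged policy is covered. By Lemma 1, a $K$th anchor is never added. So some round has no flag, and its run is $\epsilon$-accurate.

The batches use at most $HK^2m$ episodes, and the checks use $O(KN\ell\iota^2/\epsilon^2)$. A query requires a pass over the stored batches and one linear solve. These give the stated bounds. □

### Hill-Climbing to a Locally Optimal Policy

Our first search procedure is the climb that MCESP performs, carried out on predictions.

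**Theorem 3** *Let $O$ be finite and let $\pi^0$ be a deterministic reactive policy. A learner can find, with probability at least $1-\delta$, an $\epsilon$-locally optimal policy $\pi$ with $V^\pi\ge V^{\pi^0}$, using*

$$\tilde O\big(AH^3S^2(HS+|O|)/\epsilon^2\big)$$

*episodes and time polynomial in $S$, $|O|$, $A$, $H$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** Let $\Sigma$ be the set of deterministic rules, so that $\ln|\Sigma|\le|O|\ln A$. The procedure starts at $\pi^0$ and moves to a neighbor whenever that raises $F$ by more than $\epsilon/2$. After at most $2/\epsilon$ moves it stops at some $\pi$. It returns $\pi$, with singleton lists for $\pi^0$, $\pi$ and each neighbor of $\pi$. Thus $N\le|O|A+2$.

Apply Theorem 2 with accuracy $\epsilon/4$. Every neighbor $\pi'$ satisfies

$$V^{\pi'}\le F(\pi')+\epsilon/4\le F(\pi)+3\epsilon/4\le V^\pi+\epsilon.$$

If any move was made, then $V^\pi\ge F(\pi)-\epsilon/4>F(\pi^0)+\epsilon/4\ge V^{\pi^0}$. □

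The exponent cannot be lowered. With one observation, two actions and $H=1$, the task is to find an $\epsilon$-optimal bandit arm, which takes $\Omega(\epsilon^{-2})$ samples (Mannor & Tsitsiklis 2004).

The theorem also covers agents with a finite internal memory. Include the memory in the hidden state and the observation, and include its update in the action.

### Stationary Points of Parameterized Policies

The same rate is available for the goal pursued by gradient methods. Let $\sigma_\theta$, $\theta\in\mathbb R^D$, be a twice continuously differentiable family of rules whose probabilities and first derivatives can be evaluated. Write $\pi^\theta$ for the corresponding reactive policy and $V(\theta)$ for its value. We assume that, for all $i$, $\theta$, $o$ and $a$,

$$|\partial_i\sigma_\theta(a\mid o)|\le\sigma_\theta(a\mid o),\qquad|\partial_i^2\sigma_\theta(a\mid o)|\le\sigma_\theta(a\mid o). \tag{6}$$

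Any family whose log-probabilities have bounded first and second derivatives satisfies (6) after rescaling $\theta$.

**Theorem 4** *Under (6), and for any observation set, a learner can find $\theta$ with $\|\nabla V(\theta)\|_\infty\le\epsilon$, with probability at least $1-\delta$, using $\tilde O(AH^5S^2(HS+D)/\epsilon^2)$ episodes and polynomial time.*

**Proof:** By (6), $\sigma_\theta+\partial_i\sigma_\theta$ is a rule. Let $\pi^{\theta,i,h}$ use it at step $h$ and use $\sigma_\theta$ elsewhere. Differentiating the product of action probabilities along a trajectory gives

$$\partial_iV(\theta)=\sum_{h=1}^H\big(V^{\pi^{\theta,i,h}}-V^{\pi^\theta}\big),\qquad|\partial_i^2V(\theta)|\le H^2.$$

Let $g_i(\theta)$ be the same sum with $F$ in place of $V$. Let $\mathcal L(\theta,i)$ list the $H$ policies $\pi^{\theta,i,h}$ and $H$ copies of $\pi^\theta$. Then $|g_i(\theta)-\partial_iV(\theta)|$ is at most $2H$ times the average error on $\mathcal L(\theta,i)$.

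Put $s=\epsilon/(4H^2)$ and $T=\lfloor32H^2/\epsilon^2\rfloor+1$. The procedure starts at any fixed point. While some $|g_i(\theta)|$ exceeds $\epsilon/2$, it changes $\theta_i$ by $s\,\mathrm{sign}(g_i(\theta))$.

- If it stops before making $T$ moves, it returns $\theta$ and the $D$ lists $\mathcal L(\theta,i)$.
- If it makes $T$ moves, it returns a dummy result and one list, the concatenation of the $T$ lists for those moves.

All iterates lie on a grid, so we can take $|\Sigma|\le(D+1)(2T+1)^D$. Apply Theorem 2 with accuracy $\epsilon/(8H)$.

In an accurate run of the second kind, the derivatives used for the moves have average error at most $\epsilon/4$. By Taylor's theorem, the true value would rise by at least

$$T\big(s\epsilon/2-s\epsilon/4-H^2s^2/2\big)=T\epsilon^2/(32H^2)>1,$$

which is impossible. The accurate run is therefore of the first kind, and $|\partial_iV(\theta)|\le\epsilon/2+\epsilon/4$ for all $i$. □

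## Learning without Splicing

Call a learner *reactive* if, before each episode, it fixes a table of action probabilities $\sigma$ and then draws each action of that episode afresh from $\sigma(\cdot\mid o_h)$. It may compute anything between episodes. Every version of MCESP is reactive. So are memoryless policy-gradient and action-value methods that update only between episodes. SPLICE is not, and neither is Sarsa($\lambda$) with updates inside an episode.

Reactive learners receive enough information to attain the exponent 2. This follows from the halving algorithm (Littlestone 1988).

**Theorem 5** *For finite $O$, a reactive learner with unlimited computation can find an $\epsilon$-locally optimal policy, with probability at least $1-\delta$, from $\tilde O(HS^2|O|^2A^2/\epsilon^2)$ episodes.*

**Proof:** Values are determined by the start distribution and, at each step, the numbers $\Pr(o\mid s)\Pr(s'\mid s,o,a)$ and $\Pr(o\mid s)\,\mathbb E[r\mid s,o,a]$. These are $O(HS^2|O|A)$ numbers in $[0,1]$. If they agree to within $\zeta$ for two POMDPs, telescoping (1) shows that all values agree to within $(S+H|O|d)\zeta$.

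Choosing one POMDP from each occupied cell of a fine grid gives a set of candidate value functions. The logarithm of its size is $\tilde O(HS^2|O|A)$, and one candidate is uniformly within $\epsilon/32$ of the truth.

In each round, let $F$ be a pointwise median of the surviving candidates, and run the procedure of Theorem 3. Estimate the value of every listed policy to within $\epsilon/32$, which takes $\tilde O(|O|A/\epsilon^2)$ episodes. If $F$ is within $\epsilon/16$ of all the estimates, stop, since the run is then $\epsilon/4$-accurate. Otherwise delete each candidate that differs from some estimate by more than $\epsilon/16$. This removes at least half of the candidates and keeps the accurate one. The number of rounds is thus $\tilde O(HS^2|O|A)$, and a union bound over the estimates completes the proof. □

We now show that this information cannot be used efficiently. We assume that there are *pseudorandom functions of logarithmic depth*. This means a keyed family $\Phi:\{0,1\}^n\to\{0,1\}^n$ with two properties:

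- For each key, every output bit has a fan-in-two circuit of depth $O(\log n)$.
- For a random key, no polynomial-time algorithm with oracle access distinguishes $\Phi$ from a random function with non-negligible advantage.

Such families exist under the decisional Diffie–Hellman assumption, or if factoring Blum integers is hard (Naor & Reingold 2004).

**Theorem 6** *Assume that pseudorandom functions of logarithmic depth exist, and let $c,\alpha>0$. No reactive learner running in time polynomial in $S$, $|O|$, $H$ and $1/\epsilon$ finds an $\epsilon$-locally optimal policy with probability at least $1/2$, in every two-action POMDP, from at most $(S|O|H)^c\epsilon^{-3+\alpha}$ episodes.*

The proof builds a landscape in which many secrets must be learned one after another, and then compresses it into a small POMDP. Hidden paths are a standard source of lower bounds for local search (Aldous 1983). Bitansky, Paneth, and Rosen (2015) used a chain of indices with pseudorandom labels.

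### A Chain of Secrets

Fix $n$ and $0<\Delta\le1/(16n)$, and put

$$L=\lfloor1/(8n\Delta)\rfloor,\qquad T=\lfloor1/(16n\Delta^2)\rfloor.$$

Assume $L<2^n$. Given secrets $\kappa_1,\dots,\kappa_L\in\{0,1\}^n$, define the *tickets* $u_t=(t,\kappa_t)\in\{0,1\}^{2n}$, with $t$ written in binary. A string of $2n$ bits has level $t$ if it equals $u_t$, and level 0 if it is not a ticket.

A point $z\in\{0,1\}^{4n}$ consists of two such strings. Its *level* is the larger of their levels. The half with the larger level is the *leader*, with ties going to the first half, and the other half is the *follower*. If $z$ has level $t<L$, let $\mathrm{agr}(z)$ count the positions where its follower agrees with $u_{t+1}$. At level $L$, let $\mathrm{agr}(z)=0$. For $z$ of level $t$, define

$$p(z)=\tfrac14+\Delta\big((2n+1)t+\mathrm{agr}(z)\big)\in[\tfrac14,\tfrac34].$$

*Every point of level $t<L$ has a one-bit change that raises $p$ by at least $\Delta$.* Its follower differs from $u_{t+1}$, so we can correct one bit of the follower. If the level rises, the gain is at least $\Delta$, because $\mathrm{agr}\le2n$. Otherwise $\mathrm{agr}$ rises by one. In that case the leader can change only if the two halves become equal, which does not affect the count.

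A *query* at $z$ returns an independent Bernoulli variable with mean $p(z)$.

**Lemma 2** *Let the secrets be independent and uniform. An algorithm making $q\le LT$ adaptive queries makes one of level $L$ with probability at most $L\sqrt{2q}\exp(-n/6)$.*

**Proof:** Let $\tau_t$ be the time of the first query of level at least $t$, so that $\tau_0=1$. If $\tau_L\le q$, then for some $0\le t<L$ the event

$$E_t=\{\tau_{t+1}\le q,\ \tau_{t+1}-\tau_t\le T\}$$

occurs. Fix $t$ and define two other oracles.

- The *blind* oracle recognizes only $u_1,\dots,u_t$ as tickets. On queries that it regards as level $t$, it uses $n$ in place of $\mathrm{agr}$.
- The *hybrid* oracle is the same, except that on its first $T$ queries of level $t$ it uses the follower's actual agreement with $u_{t+1}$.

Let $G$ be the event that some query contains a ticket $u_s$ with $s>t$. Couple the true and hybrid oracles using the same random numbers. On $E_t$, the two runs coincide until query $\tau_{t+1}$ is made. Hence $\Pr(E_t)\le\Pr_{\rm hybrid}(G)$.

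Under the blind oracle, the queries are independent of $\kappa_{t+1},\dots,\kappa_L$. Each half of a query names only one index, so $\Pr_{\rm blind}(G)\le2q\,2^{-n}$.

Given the secrets and the history, the hybrid and blind means differ on at most $T$ queries, each time by at most $n\Delta$. The chi-squared divergence of such an answer is at most $\frac{16}3n^2\Delta^2$. By successive conditioning, the likelihood ratio of the hybrid run to the blind run has second moment, under the blind oracle, at most

$$\big(1+\tfrac{16}3n^2\Delta^2\big)^T\le\exp(n/3).$$

Cauchy–Schwarz now gives

$$\Pr\nolimits_{\rm hybrid}(G)\le\sqrt{2q\,2^{-n}\exp(n/3)}\le\sqrt{2q}\exp(-n/6).$$

Summing over $t$ proves the lemma. □

The lemma also explains why Theorem 3 must depend on $S$. Consider a POMDP that shows $4n$ observations once each, stores the actions $z$ in its hidden state, and pays 1 with probability $p(z)$. An episode of any learner is then one query. Taking $\Delta=2\epsilon$ and $n=\lceil18\ln(1/\Delta)\rceil$ forces $\Omega(\epsilon^{-3}/\log^2(1/\epsilon))$ episodes, with $S$ polynomial in $1/\epsilon$.

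### Compressing the Chain

**Proof of Theorem 6:** Suppose that such a learner exists. We may take $\alpha\le1$. Let $C\ge3$ be an integer constant chosen below, and let $n$ be large. Set

$$\Delta=2^{-\lceil C\log_2n\rceil},\qquad\epsilon=\Delta/2,\qquad\kappa_t=\Phi(t).$$

*The POMDP.* Write $p(z)=\sum_{j=1}^n2^{-j}\beta_j(z)$ in binary. Computing $p$ takes a constant number of evaluations of $\Phi$, comparisons, bit counts and arithmetic operations on $O(n)$-bit numbers. Each $\beta_j$ therefore has a circuit of depth $O(\log n)$, with a constant that does not depend on $C$.

By Barrington's (1989) theorem, a circuit of depth $r$ has a width-five branching program of length $2^{O(r)}$, each instruction of which reads one input bit. Pad the programs for the $\beta_j$ to a common polynomial length that depends only on $n$.

The POMDP has observations $1,\dots,4n$ and actions $0,1$. A *sweep* shows observation 1 for $n$ steps, then observation 2 for $n$ steps, and so on. An episode proceeds as follows.

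1. The hidden state draws $j\in\{1,\dots,n\}$ with probability $2^{-j}$. With the remaining probability $2^{-n}$, the return will be 0.
2. The first sweep is a test. If any observation receives both actions, the return will be 0.
3. Each later sweep executes one instruction of the program for $\beta_j$. Input bit $i$ is read as the majority of the $n$ actions taken at observation $i$ in that sweep, with ties read as 0.
4. Unless the return has been set to 0, the last step pays the program's output.

The sequence of observations is always the same, and only the last step carries reward. The hidden state stores $j$, a counter, the program's state and a few flags. Thus $S,|O|,H\le n^{c_0}$ for a constant $c_0$ independent of $C$, and these sizes can be fixed independently of the key.

A deterministic reactive policy is a point $z$, and its value is $p(z)$. Every $\epsilon$-locally optimal policy therefore has level $L$.

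*An episode is worth one query.* Suppose that the learner's rule takes action 1 at observation $i$ with probability $\sigma_i$. We simulate the episode by drawing all of its actions. If the test fails, we pay 0. Otherwise we pay the answer to a query at $z$, where $z_i=\mathbf 1\{\sigma_i>1/2\}$.

If some $\sigma_i$ lies in $[1/3,2/3]$, the test passes with probability at most $2(2/3)^n$. If none does, Hoeffding's inequality shows that every majority agrees with $z$ except with probability $H\exp(-n/18)$. Outside these exceptional events, the true and simulated rewards have the same law given the actions. The simulation is therefore within total variation distance $\exp(-\Omega(n))$ of a true episode.

*The distinguisher.* Choose $C\ge(3cc_0+3)/\alpha$, and count the learner's output as one more query. For large $n$, the number of queries is at most

$$9n^{3cc_0}\Delta^{-3+\alpha}\le\frac{\Delta^{-3}}{512n^2}\le LT.$$

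Given an oracle for a function $\Phi$, the distinguisher reads $\kappa_1,\dots,\kappa_L$. It runs the learner on simulated episodes, cutting it off at its bounds on time and episodes, and accepts if the output has level $L$. This takes time polynomial in $n$ and does not require the key.

For pseudorandom $\Phi$, it accepts with probability at least $1/2-o(1)$. For random $\Phi$, Lemma 2 shows that it accepts with probability $o(1)$. This contradicts the assumption. □

## Conclusion

In a POMDP with finitely many hidden states and bounded horizon, experience can be carried across policy changes with no assumption on how the changes interact. Splices of $\tilde O(HS)$ adaptively chosen policies support a search of any length. They give locally optimal policies, and stationary points of smooth policy families, in polynomial time at rate $\epsilon^{-2}$. MCESP obtains its soundness by holding one policy fixed for a whole episode. Under a standard cryptographic assumption, any efficient learner that does so, and remains polynomial in the size of the POMDP, pays essentially an extra factor of $1/\epsilon$.

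Our bounds improve on the $\epsilon^{-3}$ bounds only when $1/\epsilon$ exceeds a polynomial in the size of the problem. We do not claim that the powers of $S$ and $H$ are the best possible, and we have not tested the algorithm empirically. It remains open whether a similar guarantee holds when episodes have only bounded expected length, and whether updating within an episode, as Sarsa($\lambda$) does, can provide the benefit of splicing.
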